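\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Wg}{\mathrm{Wg}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{The error of $k$-fold cross-validation for large covariance matrix estimation and the optimal number of folds}
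\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation cleans a large covariance matrix by measuring out-of-sample variances along in-sample eigenvectors. The error of a single train-test split has been computed, but the method used in practice averages $k$ strongly dependent splits. We determine its error for $t$ Gaussian observations in dimension $n=qt$, $q<1$, and any regular population spectrum. To leading order, the expected Frobenius error of the $k$-fold estimator exceeds that of the best rotationally invariant estimator by $\cA/k^2+\cC/t+\cB k^2/t^2$, with explicit constants. For a non-scalar population, the optimal number of folds is $(\cA/\cB)^{1/4}\sqrt t$ and gives an excess error of order $1/n$, while leave-one-out does not converge at any polynomial rate. The last term comes from the correlation between folds. We identify it with the fluctuation of the Ledoit-P\'ech\'e formula at a distance of order $1/k$ from the real axis. The proof combines the spectrum of the orthogonal Weingarten matrices with a Stein identity and mesoscopic overlap estimates. For an inverse Wishart population, where the best holdout has an excess error of order $n^{-1/2}$, all constants are given in closed form.
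\end{abstract}

\section{Introduction}

When the dimension $n$ is comparable to the number of observations $t$, the eigenvalues of a sample covariance matrix must be corrected. The asymptotically optimal correction was found by Ledoit and P\'ech\'e \cite{LP}; see \cite{LW,BBP} for its implementations. Cross-validation (CV) aims at the same correction without using a random matrix model: eigenvectors are computed on a train set, and the variance along each of them is measured on a test set \cite{ADZ,Bartz,Lam}. The holdout method does this once. The $k$-fold method does it for $k$ disjoint test sets and averages the results.

Lam \cite{Lam} gave conditions on the split under which the holdout attains the limiting error of the oracle. Lamrani, Bongiorno and Potters \cite{LBP} computed the expected holdout error for Gaussian data and showed that, for an inverse Wishart population, the best train-test ratio is proportional to $\sqrt n$. Lamrani, Collins and Bouchaud \cite{LCB} extended the error formula to rotationally invariant noise by Weingarten calculus. Both papers treat the holdout as the tractable relative of the $k$-fold method. For the latter, convexity shows that the error is at most that of the holdout, and the finer knowledge is empirical. Five to ten folds are recommended \cite{Bartz,BBP2}. Leave-one-out estimates of the eigenvalues perform badly \cite{Bartz}. The simulations of \cite{LBP} suggest that the best $k$ scales like the best holdout ratio. The theory of CV as an estimator of a scalar prediction risk, for instance \cite{NUW}, concerns a different quantity.

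The obstacle, pointed out in \cite{Bartz}, is that eigenvectors are unstable. Removing one observation changes them by an amount of order one, so the covariance of two folds is a microscopic quantity. The overlap formulas of \cite{BBP2,AA,RTB} do not give access to it, since they describe mean squared overlaps when a macroscopic part of the data is changed.

In this paper we compute the $k$-fold error for Gaussian data and a general regular population spectrum. Let $m=t/k$ be the size of a fold. The holdout formula of \cite{LBP,LCB} has a cost of order $1/k$ for the reduced train set and a cost of order $1/m$ for the noise of the test set. We prove that averaging over the folds \emph{squares both costs}:
\[
\text{$k$-fold error}-\text{best rotationally invariant error}\;\sim\;\frac{\cA}{k^2}+\frac{\cC}{t}+\frac{\cB}{m^2}.
\]
The middle term is what independent folds would give. The last one is the effect of their correlation, and it is the reason why $k$ should not be too large.

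Weingarten calculus is used here in all degrees at once, through the eigenvalues of the Gram matrices \cite{CM,ZJ}. The random matrix inputs are the local laws of Knowles and Yin \cite{KY} and the overlap bound of Lin and Pan \cite{LinPan}. We also borrow several standard ideas: conditioning a split estimator on the sample covariance (see \cite{LLL}), integration by parts in the manner of Stein and Haff \cite{Haff}, loop equations for linear statistics \cite{Joh,LSX}, and the control of overlaps by two resolvents and traceless observables \cite{CES}.

Section \ref{s:def} contains the definitions and two consequences of Weingarten calculus. In Section \ref{s:main} we derive the $k$-fold error and the optimal number of folds, and Section \ref{s:app} makes them explicit for inverse Wishart populations. Two lemmas on eigenvectors are proved in the Appendix.

\section{Definitions}\label{s:def}

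\subsection{Large covariance matrix cleaning}

Let $y_1,y_2,\dots$ be i.i.d.\ $\mathcal N(0,\Sigma)$ vectors of $\mathbb R^n$. We set $q=n/t$, $Y=(y_1|\dots|y_t)$, $S_r=\sum_{l\le r}y_ly_l^T$, $S=S_t$ and $E=S/t$. With $\tau=\frac1n\Tr$, we write for random symmetric matrices
\[
\langle M,M'\rangle=\E\,\tau(MM'),\qquad \|M\|^2=\langle M,M\rangle .
\]
Thus $\|\Xi-\Sigma\|^2$ is the \emph{expected} Frobenius error of $\Xi$. The usual matrix norms are written $\|\cdot\|_\op$ and $\|\cdot\|_\HS$.

\subsubsection{Holdout and CV estimators}

For $t=s+m$, let $S_\inn=S_s$, $Y_\out=(y_{s+1}|\dots|y_t)$, $S_\out=Y_\out Y_\out^T$, $E_\inn=S_\inn/s$ and $E_\out=S_\out/m$. The ordered eigenpairs of $S$ and $S_\inn$ are $(\lambda_a,u_a)$ and $(\mu_j,v_j)$. If $S_\inn$ is singular, the basis of its kernel is drawn uniformly. Put
\[
\cP(M)=\sum_j(v_j^TMv_j)\,v_jv_j^T .
\]

\begin{definition}[\cite{Lam,LCB}]
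The holdout estimator is $\Xi^H=\cP(E_\out)$. For a divisor $k\ge2$ of $t$, cut the observations into $k$ folds of size $m=t/k$, and let $\Xi_l^H$ be the holdout estimator whose test set is fold $l$. The $k$-fold estimator is $\Xi^{CV}=\frac1k\sum_{l=1}^k\Xi_l^H$.
\end{definition}

\subsubsection{Best rotationally invariant estimator}

These estimators are equivariant under rotations of $\mathbb R^n$, so their error depends only on the spectrum of $\Sigma$. We therefore replace $\Sigma$ by its conjugate under a Haar orthogonal matrix, and set
\[
\Xi^*=\E[\Sigma\mid S],\qquad \Xi^*_\inn=\E[\Sigma\mid S_\inn].
\]
By symmetry $\Xi^*=\sum_a\E[u_a^T\Sigma u_a\mid\lambda]\,u_au_a^T$. Every equivariant estimator satisfies $\|\Xi-\Sigma\|^2=\|\Xi^*-\Sigma\|^2+\|\Xi-\Xi^*\|^2$. Hence $\Xi^*$ is the best of them, even among those that know the population spectrum. Our object of study is the excess error
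\[
\cE(k)=\|\Xi^{CV}-\Sigma\|^2-\|\Xi^*-\Sigma\|^2=\|\Xi^{CV}-\Xi^*\|^2 .
\]

For $\im z>0$, let $g(z)$ be the solution with positive imaginary part of
\begin{equation}\label{MP}
z=-1/g+q\,\tau\big(\Sigma(1+g\Sigma)^{-1}\big),
\end{equation}
extended by continuity to $x>0$, and let $\sigma=\im g$. The deterministic equivalent of the spectral density of $E$ is $\rho=\sigma/(\pi q)$. Its support is a finite union of intervals, and $\kappa(x)$ is the distance from $x$ to the nearest edge.

\begin{assumption}\label{ass}
There is $c_0>0$ such that $2c_0\le q\le1-2c_0$ and $c_0\le\Sigma\le1/c_0$. Moreover, uniformly for aspect ratios within $c_0$ of $q$, the spectrum is regular in the sense of \cite[Definition 2.7]{KY}: the edges are at distance at least $c_0$ from each other, $|1+g(e)\Sigma|\ge c_0$ at each edge $e$, and for each $c_1>0$ the density $\rho$ is bounded below on the part of its support where $\kappa\ge c_1$.
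\end{assumption}

Under this assumption, for $z=x+i\eta$ with $x$ in the support and $0\le\eta\le1$, one has $|g|\asymp1$, $\|(1+g\Sigma)^{-1}\|_\op\le C$, $\sigma\asymp\sqrt{\kappa+\eta}$ and $|g'|\le C/\sigma$. The edges are uniformly nondegenerate critical values of the right side of \eqref{MP} \cite[Appendix A]{KY}. So $g$ is analytic in $(\sqrt{z-e},q)$ near an edge $e=e(q)$, and in $(z,q)$ near the rest of the support. In particular it is $\frac12$-H\"older in $(z,q)$.

For a bounded function $D$ of $\Sigma$, set $f_D(x)=\frac qx\tau(D\Sigma|1+g(x)\Sigma|^{-2})$ on the support. This expression is symmetric in $g$ and $\bar g$. It therefore extends holomorphically in $(x,q)$, with uniform bounds, to a neighbourhood of the support of fixed size. We continue it to a smooth compactly supported function on $\mathbb R$. On the support, \eqref{MP} gives $f_1=1$ and
\begin{equation}\label{LPf}
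f:=f_\Sigma=\frac1{x|g|^2},\qquad f_{\Sigma^{-1}}=-2\re g-\frac{1-q}x .
\end{equation}
The first equality is the Ledoit-P\'ech\'e formula.

\subsubsection{Local laws}

We write $\xi\prec\xi'$ or $\xi=O_\prec(\xi')$ if, for all $\epsilon,L>0$, $\mathbb P(|\xi|>n^\epsilon\xi')\le n^{-L}$ for large $n$. All variables below have polynomially bounded moments, so these bounds pass to expectations and conditional expectations. By a grid argument they hold simultaneously in the spectral parameter. When we work in a region $\kappa\ge\kappa_0$, the symbols $\prec_*$ and $O_*$ allow a further factor $\kappa_0^{-C}$, with $C$ an absolute constant.

In the following facts, in Lemma \ref{l:key}, in Section \ref{s:U} and in the Appendix, \emph{spectral variables are those of $S$}, so that bulk spacings are of order one. The functions $g,\sigma,\kappa,f_D$ are then understood to be evaluated at $z/t$. Let $G(z)=(S-z)^{-1}$ and
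\[
T_D(z)=-z^{-1}\Tr\big(D(1+g\Sigma)^{-1}\big),\qquad \Delta_D=\Tr DG-T_D,\qquad \Delta=\Delta_1 .
\]
Then $T_1=g+(t-n)/z=\frac1\pi\int\frac{\sigma(y)\,dy}{y-z}$, $1+T_\Sigma=-t/(zg)$, and $\im T_D=f_D\sigma$ on the support. Conditionally on $\Sigma$, the following facts hold for $S$. They also hold for any $S_r$ with $r/t\to1$, with its own deterministic equivalents.

\begin{itemize}
\item[(K1)] Rigidity \cite[Theorem 3.12]{KY}. Let $n_a$ be the rank of $\lambda_a$ counted from the nearest edge of its component, and $\sigma_a=(n_a/n)^{1/3}$. Then $\lambda_a$ is within $O_\prec(1/\sigma_a)$ of its classical location, the corresponding quantile of $\sigma(y)dy/\pi$. Hence, simultaneously for all $\phi$,
\[
\Big|\sum_a\phi(\lambda_a)-\frac1\pi\int\phi\,\sigma\Big|\prec\int_{ct}^{Ct}|\phi'|,\qquad\text{and so}\qquad \Delta(x+i\eta)\prec1/\eta .
\]
\item[(K2)] Anisotropic law \cite[Theorem 3.6]{KY}. For $|z|\asymp t$ and $\eta=\im z\ge n^\epsilon$, $\Delta_D(z)\prec\sqrt{\sigma(z)/\eta}+1/\eta$.
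\item[(K3)] Overlaps \cite[Corollary 2.3]{LinPan}. With $D_{ab}=u_a^TDu_b$, one has $D_{ab}-\delta_{ab}f_D(\lambda_a)\prec(n\sigma_a\sigma_b)^{-1/2}\le n^{-1/6}$.
\end{itemize}

\subsection{Orthogonal Weingarten calculus}

For a pairing $\alpha$ of $\{1,\dots,2d\}$ and an orthogonal projector $\Pi$, let $\Pi^\alpha$ be the tensor obtained by placing a copy of $\Pi$ on each pair. If $\Pi$ has rank $N$, these tensors span the $O(N)$-invariant tensors over its range. Their Gram matrix is $\mathsf G_N(\alpha,\alpha')=N^{\mathrm{loop}(\alpha,\alpha')}$, and the Weingarten matrix $\Wg_N$ is its pseudo-inverse. If $\Pi\le\Pi'$, the scalar product of $\Pi^\alpha$ with $\Pi'^{\alpha'}$ is also $\mathsf G_N(\alpha,\alpha')$.

The matrices $\mathsf G_N$ have common eigenspaces, indexed by the partitions $\nu$ of $d$, with eigenvalues $\prod_{(i,j)\in\nu}(N+2j-1-i)$ \cite{CM,ZJ}. This product is either zero or has only positive factors. The box of rank $r=0,1,\dots$ in reading order has $2j-1-i\le2r$. Hence, for $N\le N'$,
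\begin{equation}\label{wg}
\operatorname{spec}(\mathsf G_N\Wg_{N'})\subset[0,\omega_d(N,N')],\qquad \omega_d(N,N')=\prod_{r=0}^{d-1}\frac{N+2r}{N'+2r}.
\end{equation}
The first consequence is that adding observations smooths any function of a sample covariance.

\begin{lemma}\label{l:smooth}
Let $h\ge2$, let $F$ be a square integrable function of $S_{t-h}$, and let $H=\E[F\mid S]$. Then $\E|\nabla_YH|^2\le C\frac th\,\E F^2$.
\end{lemma}

\begin{proof}
The function $H$ is the average of $F(YO)$ over $O\in O(t)$, whatever $\Sigma$ is. We condition on $\Sigma$, and a linear change of variables reduces to $\Sigma=1$. The odd Wiener chaos components of $F$ vanish. The kernel of order $2d$ is $\sum_\alpha a_\alpha\otimes\Pi^\alpha$, where $\Pi$ projects on the first $t-h$ coordinates of $\mathbb R^t$ and $a_\alpha\in(\mathbb R^n)^{\otimes2d}$. Its squared norm is $a\cdot\mathsf G_{t-h}a$.

The kernel of $H$ is its projection on the $O(t)$-invariant tensors. Its squared norm is $a\cdot\mathsf G_{t-h}\Wg_t\mathsf G_{t-h}a\le\omega_d(t-h,t)\,a\cdot\mathsf G_{t-h}a$. With $h'=\lfloor h/2\rfloor$, telescoping gives
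\[
\omega_d(t-h,t)\le\prod_{i=0}^{h'-1}\frac{t-h+2i}{t-h+2i+2d}\le\frac1{1+2dh'/t}.
\]
The Dirichlet form multiplies the chaos of order $2d$ by $2d$, and $2d\,\omega_d\le t/h'$.
\end{proof}

The second consequence describes an average over folds.

\begin{lemma}\label{l:fold}
Let $\mathbb R^t=W_1\oplus\dots\oplus W_k$ be a uniform orthogonal decomposition into subspaces of dimension $m\ge2$. Let $F$ be a centered square integrable function of such a subspace $W$, and let $F_1$ be its projection on the linear functions of the projector $\Pi_W$. Then
\[
\E\Big|\frac1k\sum_lF(W_l)\Big|^2=\frac{1+O(1/k)}k\,\big(\E F^2-\E F_1^2\big).
\]
If $W_0$ is a uniform subspace of $W$ of dimension $h=\lfloor m/2\rfloor$, then $\E F_1^2\le9\,\E\big(\E[F(W)\mid W_0]\big)^2$.
\end{lemma}

\begin{proof}
The operator $\mathcal KF(W_1)=\E[F(W_2)\mid W_1]$ is self-adjoint. Projecting on the invariant tensors of $W_1^\perp$ gives
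\[
\E[\Pi_{W_2}^\alpha\mid W_1]=\sum_{\alpha'}(\mathsf G_m\Wg_{t-m})(\alpha,\alpha')\,(1-\Pi_{W_1})^{\alpha'} .
\]
So $\mathcal K$ preserves the space $\mathcal F_d$ of polynomials of degree at most $d$ in $\Pi_W$, and its eigenvalues on $\mathcal F_d\ominus\mathcal F_{d-1}$ are among those of $(-1)^d\mathsf G_m\Wg_{t-m}$. For $d=1$ the eigenvalue is $-1/(k-1)$. For $d\ge2$, \eqref{wg} bounds their modulus by $3/(k-1)^2$. Polynomials are dense, and the left side of the first claim is $\frac1k\E[F(1+(k-1)\mathcal K)F]$. This proves that claim.

Write $F_1(W)=\Tr L\Pi_W$ with $\Tr L=0$. Since $\E[\Pi_{W_0}\mid W]=\frac hm\Pi_W$, we have $\E[F(W)\Tr L\Pi_{W_0}]=\frac hm\E F_1^2$. For a uniform projector of rank $r$, the variance of $\Tr L\Pi$ is proportional to $r(t-r)$, so $\E(\Tr L\Pi_{W_0})^2\le\E F_1^2$. The Cauchy-Schwarz inequality and $m/h\le3$ conclude.
\end{proof}

\section{Frobenius error of the $k$-fold method and optimal number of folds}\label{s:main}

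\subsection{General $k$-fold error}

With $f[x,x,y]$ the second divided difference of $f$, define
\[
b(x)=q\,\partial_qf(x)+qx\int f[x,x,y]\,f(y)\rho(y)\,dy,
\]
\begin{equation}\label{ABC}
\cA=\int b^2\rho\,dx,\qquad \cB=\frac1{4\pi^2q^2}\int_{\rho>0}\frac{f(x)}{x\rho(x)}\,dx,\qquad \cC=2\int f^2\rho\,dx .
\end{equation}
These numbers depend on $q$ and on the spectrum of $\Sigma$. They are bounded, and $\cB,\cC$ are bounded below.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, let $k\to\infty$ be divisors of $t$ with $k\le t^{1-\epsilon}$ for some $\epsilon>0$. Then
\begin{equation}\label{main}
\cE(k)=\frac{\cA}{k^2}+\frac{\cC}t+\frac{\cB k^2}{t^2}+o\Big(\frac1{k^2}+\frac{k^2}{t^2}\Big).
\end{equation}
\end{theorem}

We separate the effect of the reduced train sets from the test noise. Let
\[
N=\Xi^H-\Xi^*_\inn,\qquad U=U_{s,m}=\E[N\mid S],
\]
and let $N_l$ and $\Xi^*_{\inn,l}$ refer to fold $l$. Then
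\begin{equation}\label{dec}
\Xi^{CV}-\Xi^*=M+U+(\bar N-U),\qquad M=\frac1k\sum_l\Xi^*_{\inn,l}-\Xi^*,\qquad \bar N=\frac1k\sum_lN_l .
\end{equation}
The next three subsections show that these terms produce $\cA$, $\cB$ and $\cC$ respectively. The main work is in the range
\begin{equation}\label{range}
n^\epsilon\le m\le\sqrt n\log n,
\end{equation}
where $m/t\prec1/m$. Statements about a single split do not require $m$ to divide $t$.

\subsection{Effect of the reduced train sets}

The individual oracle eigenvalues are known by (K3) only up to $n^{-1/2}$, which is exactly the size of the effects we want to compute. Their conditional means are more precise.

\begin{lemma}\label{l:key}
For $D\in\{\Sigma,\Sigma^{-1}\}$, let $d_a=\E[D_{aa}\mid\lambda]-f_D(\lambda_a)$. There is an absolute constant $0<c_2<1/6$ such that $\E\sum_ad_a^2=O(n^{-2c_2})$.
\end{lemma}

The proof is in Appendix \ref{a:key}. In particular $\|\Xi^*-f(E)\|=O(n^{-1/2-c_2})$, so Theorem \ref{thm} also holds with the Ledoit-P\'ech\'e estimator $f(E)$ as the benchmark.

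\begin{proposition}\label{p:bias}
(i) If $k\to\infty$, then $\|M-b(E)/k\|=o(1/k)+O(n^{-1/2-c_2})$.

(ii) In the range \eqref{range}, $\|\cP(\Xi^*)-\Xi^*_\inn\|=O(n^{-1/2-c_2})$.
\end{proposition}

\begin{proof}
We use the units of $E$. Take a contour around the support, at a small fixed distance from it. By (K1), outside a negligible event, the spectra of $E$ and of all $S_{\inn,l}/t$ lie within $o(1)$ of the support. Let $R$ and $R_l$ be their resolvents, let $Y_l$ be fold $l$, and put $Q_l=1+t^{-1}Y_l^TR_lY_l$. The Woodbury formula gives
\begin{equation}\label{wood}
R_l-R=t^{-1}RY_lQ_lY_l^TR=t^{-1}R_lY_lQ_l^{-1}Y_l^TR_l .
\end{equation}
Given $\Sigma$, the fold $Y_l$ is independent of $R_l$. The Hanson-Wright inequality on a net of the sphere of $\mathbb R^m$, together with (K2), shows that outside a negligible event
\[
\|Q_l-Q(z)\|_\op\le C(k^{-1/2}+t^{-1/4}),\qquad Q(z)=-\frac1{zg(z)}=1+q\int\frac{f(y)\rho(y)}{y-z}dy,
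\]
for all $l$ and all $z$ on the contour.

(i) Summing \eqref{wood} over $l$ gives $\frac1k\sum_lR_l=R+\frac1kQ(z)ER^2+o(1/k)$ in operator norm. By Lemma \ref{l:key} we may replace $\Xi^*$ by $f(E)$ and $\Xi^*_{\inn,l}$ by $\tilde f(S_{\inn,l}/t)$. Here $\tilde f$ is $f$ with both $x$ and $q$ multiplied by $k/(k-1)$, so $\tilde f=f+\frac1k(xf'+q\partial_qf)+O(k^{-2})$. The claim follows from Cauchy's formula, because
\[
-\frac1{2\pi i}\oint\frac{xf(z)Q(z)}{(z-x)^2}dz=-xf'(x)+qx\int f[x,x,y]f(y)\rho(y)\,dy .
\]

(ii) By (K3), $|Y_\out^Tv_j|^2/m=f(\mu_j/t)+O_\prec(m^{-1/2}+n^{-1/6})$. The second form of \eqref{wood} and Cauchy's formula then show that $v_j^Tf(E)v_j$ is a deterministic function of $\mu_j$, up to an error $O_\prec\big(\frac mt(m^{-1/2}+n^{-1/6})\big)=O_\prec(n^{-2/3})$. By Lemma \ref{l:key}, $\cP(\Xi^*)$ is thus within $O(n^{-1/2-c_2})$ of a function of $S_\inn$. Its best approximation by such a function is $\E[\cP(\Xi^*)\mid S_\inn]=\Xi^*_\inn$.
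\end{proof}

\subsection{The noise common to all folds}\label{s:U}

The matrix $U$ is the average of the holdout noise over all rotations of the observations. By exchangeability, $E_\out$ can be replaced in its definition by $y_{s+1}y_{s+1}^T$. Averaging first over the rotations of $s+m'$ observations gives
\begin{equation}\label{tower}
U_{s,m}=\E[U_{s,m'}\mid S_{s+m}],\qquad \|U_{s,m}\|\le\|U_{s,m'}\|\qquad(1\le m'\le m).
\end{equation}

For the rest of this subsection we assume \eqref{range} and use the units of $S$. Let $\kappa_0=m^{-\delta}$, where $\delta>0$ is a small absolute constant. Let $\chi$ be a smooth cutoff at scale $\kappa_0$. It equals $1$ on the part of the support where $\kappa\ge2\kappa_0$, and vanishes off the support and where $\kappa\le\kappa_0$. Define
\[
\zeta=-\frac mg,\qquad z(x)=x+2i\im\zeta(x),\qquad K_0(x,y)=-\frac1{\sigma(x)}\im\frac1{g(x)(y-z(x))},
\]
\[
P_{aj}=(u_a^Tv_j)^2,\qquad X_{ia}=\frac1m\E\Big[\sum_jP_{ij}P_{aj}(\lambda_a-\mu_j)\;\Big|\;S\Big].
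\]

\begin{lemma}\label{l:ker}
One has
\[
\sum_{a,j}P_{aj}^2+\sum_{i,a}X_{ia}^2\prec\frac nm,\qquad \sum_{i,a}\big(X_{ia}-\chi(\lambda_i)K_0(\lambda_i,\lambda_a)\big)^2\prec\frac n{m^{1+\delta/2}} .
\]
\end{lemma}

The proof is in Appendix \ref{a:ker}. This lemma gives the overlaps only to leading order. The Stein identity and Lemma \ref{l:smooth} supply the further cancellation that determines $U$.

\begin{proposition}\label{p:U}
Let
\[
\Phi_\chi=-2\sum_i\chi(\lambda_i)f(\lambda_i)\re\frac{\Delta(z(\lambda_i))}{g(\lambda_i)}\;u_iu_i^T .
\]
Then $\|U-\Phi_\chi\|=o(1/m)$ and $\|U\|^2=(\cB+o(1))/m^2$. Moreover $\langle U,b(E)\rangle=o(1/m)$.
\end{proposition}

\begin{remark}
By \eqref{LPf}, $\Phi_\chi$ is the first-order change of the Ledoit-P\'ech\'e eigenvalues when $g$ is perturbed by the fluctuation of the empirical Stieltjes transform at $z(\lambda_i)$. In the units of $E$, this point has height $2\pi qxf(x)\rho(x)/k$. The number of folds thus plays the role of an inverse bandwidth.
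\end{remark}

\begin{proof}
We test $U$ against equivariant functions $\Phi(S)=\sum_i\Phi_i(\lambda)u_iu_i^T$. Put $\Phi_{[ia]}=\frac{\Phi_i-\Phi_a}{\lambda_i-\lambda_a}$ for $i\ne a$, $\Phi_{[ii]}=0$, and
\[
\Gamma(\Phi)^2=\frac1{nt}\E|\nabla_Y\Phi|^2=\frac1{nt}\E\sum_{i,a}\Big(4\lambda_a(\partial_a\Phi_i)^2+(\lambda_i+\lambda_a)\Phi_{[ia]}^2\Big).
\]
The computations are made for $\Phi$ smooth and compactly supported in $Y$. Radial truncation and mollification preserve the symmetries, so the resulting inequalities extend to every $\Phi$ with $\|\Phi\|+\Gamma(\Phi)<\infty$.

\emph{Step 1: a Stein identity.} Gaussian integration by parts in $Y_\out$, given $\Sigma$ and the train set, yields
\[
\E\Tr\big(\cP(E_\out-\Sigma)\Phi\big)=\frac1m\E\sum_jv_j^T\,d\Phi[H_j]\,v_j,\qquad H_j=\Sigma v_jv_j^TS_\out+S_\out v_jv_j^T\Sigma .
\]
In the basis $(u_a)$, the matrix $d\Phi[H]$ has diagonal entries $\sum_a\partial_a\Phi_iH_{aa}$ and off-diagonal entries $\Phi_{[ia]}H_{ia}$. Also
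\begin{equation}\label{eig}
u_a^TS_\out v_j=(\lambda_a-\mu_j)\,u_a^Tv_j .
\end{equation}
Given $(S,\Sigma)$, the law of $S_\inn$ does not depend on $\Sigma$ and is invariant under each reflection $u_a\mapsto-u_a$. So only the terms that are even in every coordinate of $v_j$ survive. On the left side, $\Sigma$ may be replaced by its conditional mean $\Xi^*$. With Proposition \ref{p:bias}(ii) we obtain
\begin{equation}\label{stein}
\langle U,\Phi\rangle=\frac2n\E\sum_{i,a}X_{ia}\big(\Sigma_{aa}\partial_a\Phi_i+\Sigma_{ii}\Phi_{[ia]}\big)+O(n^{-1/2-c_2})\|\Phi\| .
\end{equation}

\emph{Step 2: the order of magnitude.} By \eqref{stein} and Lemma \ref{l:ker},
\[
|\langle U,\Phi\rangle|\prec m^{-1/2}\Gamma(\Phi)+n^{-1/2-c_2}\|\Phi\| .
\]
Since $\Gamma(b(E))=O(t^{-1/2})$, this proves the last claim of the proposition. By \eqref{tower} and Lemma \ref{l:smooth}, $\Gamma(U_{s,m})\le Cm^{-1/2}\|U_{s,\lfloor m/2\rfloor}\|$. The choice $\Phi=U$ therefore gives $\|U_{s,m}\|^2\prec m^{-1}\|U_{s,\lfloor m/2\rfloor}\|$. Iterating $r$ times from the trivial bound $O(1)$ gives $\|U\|\prec m^{-1+2^{-r}}$ for every fixed $r$. Hence
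\begin{equation}\label{apriori}
\|U\|\prec m^{-1},\qquad \Gamma(U)\prec m^{-3/2}.
\end{equation}

\emph{Step 3: integration by parts in the eigenvalues.} Let $K(x,y)=\chi(x)f(x)K_0(x,y)$ and $Z_{ia}=(1+2\delta_{ia})K(\lambda_i,\lambda_a)$. For $|x|,|y|\le Ct$,
\begin{equation}\label{Kb}
\partial_x^r\partial_y^{r'}K\prec_*(m+|x-y|)^{-1-r-r'}\quad(r+r'\le2),\qquad(\partial_x+\partial_y)K\prec_*\frac1{t(m+|x-y|)} .
\end{equation}
By (K3), $\Sigma_{aa}-f(\lambda_i)\prec n^{-1/6}+|\lambda_a-\lambda_i|/t$. With Lemma \ref{l:ker}, this allows us to replace both $X_{ia}\Sigma_{aa}$ and $X_{ia}\Sigma_{ii}$ by $Z_{ia}$ in \eqref{stein}, at a cost $O(m^{-1/2-c})\Gamma(\Phi)$ for some $c>0$. The extra weight on the diagonal of $Z$ fits in this cost. Its purpose is to cancel a singular sum below.

The Wishart density shows that the density of the eigenvalues has logarithmic derivative
\[
\ell_a=\sum_{a'\ne a}\frac1{\lambda_a-\lambda_{a'}}+\frac{t-n-1}{2\lambda_a}-\frac12\E[(\Sigma^{-1})_{aa}\mid\lambda]=\sum_{a'\ne a}\frac1{\lambda_a-\lambda_{a'}}-w(\lambda_a)-e_a .
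\]
Here $w(x)=\frac12f_{\Sigma^{-1}}(x)-\frac{t-n}{2x}$, and $\E\sum_ae_a^2=O(n^{-2c_2})$ by Lemma \ref{l:key}. By \eqref{LPf}, on the support,
\begin{equation}\label{equil}
w(x)=-\re T_1(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\sigma(y)}{x-y}dy .
\end{equation}
Put $\mathcal S[h]=\sum_a(h'(\lambda_a)+h(\lambda_a)\ell_a)$ and $J(x,y)=K(x,y)+K(y,x)$. The density vanishes on the boundary of the set of ordered eigenvalues, so integration by parts gives
\begin{equation}\label{ibp}
\E\sum_{i,a}Z_{ia}(\partial_a\Phi_i+\Phi_{[ia]})=\E\sum_i\Phi_i\big(-\mathcal S[K(\lambda_i,\cdot)]+\mathcal R_i\big),
\end{equation}
where, with $x=\lambda_i$,
\[
\mathcal R_i=\sum_{a\ne i}\frac{J(x,\lambda_a)-J(x,x)}{x-\lambda_a}+J(x,x)\big(w(x)+e_i\big)-(3\partial_xK+2\partial_yK)(x,x).
\]
By \eqref{Kb}, the summand has total variation $O_*(m^{-2})$ as a function of $\lambda_a$. Thus (K1) and \eqref{equil} give
\[
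\mathcal R_i=\frac1\pi\,\mathrm{p.v.}\!\int\frac{J(x,y)\sigma(y)}{x-y}dy+O_*\big(m^{-2}+|e_i|/m\big).
\]
Since $J$ is symmetric, the last bound in \eqref{Kb} gives $J(x,x+r)-J(x,x-r)=O_*\big(\frac r{t(m+r)}\big)$. Also $|\sigma(x+r)-\sigma(x-r)|\le C\sqrt{r/t}$. So the principal value is $O_*((mt)^{-1/2})=O_*(m^{-3/2})$.

Next, let $x\in\operatorname{supp}\chi$, $z=z(x)$ and $\mathsf e(x)=\sum_ae_a/(\lambda_a-z)$. Symmetrizing the double sum gives
\[
\mathcal S_z:=\mathcal S\Big[\frac1{\cdot-z}\Big]=-\frac12(\Tr G)^2-\frac12\Tr G^2-\sum_a\frac{w(\lambda_a)}{\lambda_a-z}-\mathsf e(x).
\]
By \eqref{equil} and (K1), the last sum is $-\frac12T_1(z)^2+w(x)\Delta(z)+O_\prec(1/t)$. Furthermore $\Tr G^2=O_*(m^{-2})$ and $T_1(z)+w(x)=i\sigma(x)+O_*(m/t)$. Therefore
\begin{equation}\label{loop}
\mathcal S_z=-i\sigma(x)\Delta(z)-\mathsf e(x)+O_*(m^{-2}).
\end{equation}
The Schur test gives $\sum_x|\mathsf e(x)|^2\prec_*\sum_ae_a^2$ when $x$ runs over the eigenvalues, or over the classical locations, in $\operatorname{supp}\chi$. For $\delta$ small, $\mathsf e$ is therefore $O(m^{-1-c})$ in quadratic mean, even after multiplication by $\kappa_0^{-C}$.

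Now $-2\mathcal S[K(x,\cdot)]=\frac{2\chi f}\sigma\im(\mathcal S_z/g)$, whose main part by \eqref{loop} is $-2\chi f\re(\Delta/g)$. Combining \eqref{stein} and \eqref{ibp}, we get for some $c>0$
\begin{equation}\label{weak}
|\langle U-\Phi_\chi,\Phi\rangle|\le m^{-c}\big(m^{-1/2}\Gamma(\Phi)+m^{-1}\|\Phi\|\big).
\end{equation}

\emph{Step 4: the norm of $\Phi_\chi$.} For deterministic $x$, integration by parts and (K1) give
\[
\E[\mathcal S_z\overline{\Delta(z)}]=\E\sum_a\frac1{(\lambda_a-z)(\lambda_a-\bar z)^2}=-\frac{i\sigma(x)}{2(\im z)^2}+O_*(m^{-5/2}),
\]
and likewise $\E[\mathcal S_z\Delta(z)]=\E\Tr G^3=O_*(m^{-5/2})$. By \eqref{loop}, $\E|\Delta|^2=\frac12(\im z)^{-2}$ and $\E\Delta^2=0$, up to errors whose average modulus over the classical locations is $O(m^{-2-c})$. Since $\im z=2m\sigma/|g|^2$, the corresponding value of $\E(2f\re(\Delta/g))^2$ is $f^2|g|^2/(4m^2\sigma^2)$.

Moving the evaluation point from $\lambda_i$ to its classical location changes the $i$-th eigenvalue of $\Phi_\chi$ by $O_*(m^{-2})$. Returning to the units of $E$ and using \eqref{LPf},
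\begin{equation}\label{var}
m^2\|\Phi_\chi\|^2=\frac1{4\pi^2q^2}\int\frac{\chi^2f}{x\rho}dx+o(1)=\cB+o(1).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{apriori} and \eqref{weak}, $\langle U-\Phi_\chi,U\rangle=o(m^{-2})$. With \eqref{var} this gives $\|U\|=O(1/m)$.

Let $\chi_1$ be the cutoff at a fixed scale $\kappa_1$. On its support, $\Delta(z(x))\prec1/m$ and $\Delta'(z(x))\prec1/m^2$. The derivatives and divided differences of $\Phi_{\chi_1}$ are thus $O_\prec\big(m^{-1}(m+|\lambda_i-\lambda_a|)^{-1}\big)$, and $\Gamma(\Phi_{\chi_1})\prec m^{-3/2}$. So \eqref{weak} gives $\langle U-\Phi_\chi,\Phi_{\chi_1}\rangle=o(m^{-2})$.

Step 4 applied to $\chi-\chi_1$ gives $m^2\|\Phi_\chi-\Phi_{\chi_1}\|^2\le C\sqrt{\kappa_1}+o(1)$. It follows that $\limsup m^2\|U-\Phi_\chi\|^2\le C\kappa_1^{1/4}$, and we let $\kappa_1\to0$.
\end{proof}

\subsection{The noise specific to each fold}

The matrix $N$ is the orthogonal sum of $\cP(E_\out-\Sigma)$ and $\cP(\Sigma)-\Xi^*_\inn$. As in \cite{LBP,LCB}, the first has squared norm $\frac2m\|\cP(\Sigma)\|^2$. By (K3), the second has squared norm $O_\prec(1/n)$. Hence, when $k\to\infty$,
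\begin{equation}\label{Nn}
\|N\|^2=\frac{\cC+o(1)}m+O_\prec(1/n).
\end{equation}

\begin{proposition}\label{p:var}
For $m\ge2$, $\|\bar N-U\|^2\le C\|N\|^2/k$. In the range \eqref{range}, $\|\bar N-U\|^2=(\cC+o(1))/t$.
\end{proposition}

\begin{proof}
Replace $Y$ by $YO$, with $O$ Haar in $O(t)$, and condition on $Y$. The test and train matrices of fold $l$ become $Y\Pi_{W_l}Y^T$ and $Y(1-\Pi_{W_l})Y^T$. So $N_l-U=F(W_l)$ for a centered matrix-valued function $F$, and Lemma \ref{l:fold} applies entrywise. This gives the first claim.

For the second claim, Lemma \ref{l:fold}, \eqref{Nn} and Proposition \ref{p:U} reduce the problem to
\[
\big\|\E[N\mid S_{t-h},y_{t-h+1},\dots,y_t,\Sigma]\big\|^2=o(1/m),\qquad h=\lfloor m/2\rfloor .
\]
Let $N'$ be the noise of the holdout that uses only the first $m-h$ test observations, and let $\Sigma+H$ be the sample covariance of the last $h$. Then
\[
N=\tfrac{m-h}mN'+\tfrac hm\big(\cP(\Sigma)-\Xi^*_\inn\big)+\tfrac hm\cP(H).
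\]
The conditional mean of $N'$ is $U_{s,m-h}$, of norm $O(1/m)$. The second term has norm $O_\prec(n^{-1/2})$.

For the third term, let $P'$ be the matrix of squared overlaps between $S_{t-h}$ and $S_\inn$, and $L=\E[P'P'^T\mid S_{t-h}]$. In the eigenbasis of $S_{t-h}$, reflection symmetry shows that the conditional mean of $\cP(H)$ has diagonal entries $\sum_aL_{ia}H_{aa}$ and off-diagonal entries $2L_{ia}H_{ia}$. Given $(\Sigma,S_{t-h})$, the matrix $H$ is centered, with covariance operator at most $C/h$. Also $\|P'\|_\op=1$, because $P'$ is doubly stochastic. The squared norm of the conditional mean is therefore at most $\frac C{hn}\E\|P'\|_\HS^2\prec m^{-2}$, by Lemma \ref{l:ker}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Note that $1/t\le k^{-2}+m^{-2}$. In \eqref{dec}, Proposition \ref{p:bias} replaces $M$ by $b(E)/k$ with an error $o(1/k+1/m)$, and $\|b(E)\|^2=\cA+o(1)$. The matrix $\bar N-U$ is orthogonal to all functions of $S$. In the range \eqref{range}, Propositions \ref{p:U} and \ref{p:var} then give \eqref{main}.

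If $m>\sqrt n\log n$, then $1/n=o(k^{-2})$. By \eqref{tower} with $m'=\lfloor\sqrt n\rfloor$ and Proposition \ref{p:U}, $\|U\|^2=O(1/n)$. By \eqref{Nn} and Proposition \ref{p:var}, $\|\bar N-U\|^2=o(k^{-2})$. So only $\cA/k^2$ remains, on both sides of \eqref{main}.
\end{proof}

\subsection{Optimal number of folds}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, suppose that $\tau(\Sigma^2)-\tau(\Sigma)^2\ge c_0$. Then $\cA$ is bounded below. For every sequence of divisors $2\le k\le t$,
\[
t\,\cE(k)\ge2\sqrt{\cA\cB}+\cC-o(1),
\]
with asymptotic equality if and only if
\[
k\sim k_{\mathrm{opt}}=(\cA/\cB)^{1/4}\sqrt t .
\]
If $t/k=n^{o(1)}$, in particular for leave-one-out, then $\cE(k)=n^{-o(1)}$.
\end{corollary}

\begin{proof}
We have $\langle\Xi^H-\Sigma,E_\inn\rangle=0$ and $\langle\Xi^H,E_\out\rangle=(1+\frac2m)\|\cP(\Sigma)\|^2$. So, for every $k$,
\[
\langle\Xi^{CV}-\Xi^*,E\rangle=\frac1k\langle\Xi^H-\Sigma,E_\out\rangle=-\frac1k\big(\|\cP(\Sigma)-\Sigma\|^2+O(1/m)\big).
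\]
Let $\varsigma_i$ be the eigenvalues of $\Sigma$. The commutator $[\Sigma,E_\inn]=[\Sigma-\cP(\Sigma),E_\inn]$ has expected squared Hilbert-Schmidt norm $\frac1s\sum_{i,j}(\varsigma_i-\varsigma_j)^2\varsigma_i\varsigma_j\ge cn$. Since $\|E_\inn\|_\op\le C$ outside a negligible event, $\|\cP(\Sigma)-\Sigma\|\ge c$. By the Cauchy-Schwarz inequality, $\cE(k)\ge c/k^2$ whenever $m\to\infty$.

This settles the case of bounded $k$. It also gives $\cA\ge c$: apply Theorem \ref{thm} with $k=\lfloor\log n\rfloor$ and with $t$ rounded up to a multiple of $k$, which changes $\cA$ by $o(1)$.

If $m\le n^\epsilon$ with $\epsilon<1/2$, then \eqref{tower} and Proposition \ref{p:U} give $\|\bar N\|\ge\|U_{s,m}\|\ge\|U_{s,\lceil n^\epsilon\rceil}\|\ge cn^{-\epsilon}$, while $\|M\|=O(n^{-1/2})$. Hence $cn^{-2\epsilon}\le\cE(k)\le C$. In the remaining cases Theorem \ref{thm} applies, and we minimize \eqref{main} over $k$.
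\end{proof}

\section{Application to inverse Wishart populations}\label{s:app}

Fix $p>0$ and $0<q<1$, and let $\Sigma$ be a white inverse Wishart matrix of parameters $(n,p)$ as in \cite{LCB}, so that $\tau(\Sigma)\to1$ and $\tau(\Sigma^2)\to1+p$. In the limit, \eqref{MP} becomes a quadratic equation for $\upsilon=-1/g$ (see \cite{PB}):
\[
(p+q)\upsilon^2-\big((2p+q)z+q(1-q)\big)\upsilon+z(pz+q)=0 .
\]
With $x_\pm=1+2p+q\pm2\sqrt{(1+p)(p+q)}$, it gives
\[
f(x)=\frac{px+q}{p+q},\qquad \rho(x)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(px+q)} .
\]

\begin{corollary}
Almost surely, conditionally on the spectrum of $\Sigma$, Theorem \ref{thm} and Corollary \ref{cor} hold with
\[
\cA=\frac{p^2q^2}{(p+q)^3},\qquad \cB=\frac{\mathcal D}{2q^2(p+q)},\qquad \cC=2+\frac{2p^2}{p+q},
\]
where $\mathcal D=(p+q+pq+2p^2)^2+2p^2(1+p)(p+q)$. In particular
\[
k_{\mathrm{opt}}=\Big(\frac2{\mathcal D}\Big)^{1/4}\sqrt{\frac{pq}{p+q}}\;\sqrt n .
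\]
\end{corollary}

\begin{proof}
As $x$ runs over $[x_-,x_+]$, the two roots $\upsilon$ describe an ellipse with foci $1+2p\pm2\sqrt{p(1+p)}$. These foci are the almost sure limits of the extreme eigenvalues of $\Sigma$. The right side of \eqref{MP}, as a holomorphic function of $\upsilon$, therefore converges uniformly in a neighbourhood of the ellipse. The limit has two critical points on the ellipse, namely its real vertices, and both are nondegenerate. So for large $n$ the density is supported on one interval and satisfies Assumption \ref{ass}, and the constants \eqref{ABC} converge.

Since the limiting $f$ is linear, $b(x)=q\partial_qf=-\frac{pq}{(p+q)^2}(x-1)$. The density $\rho$ has mean $1$ and variance $p+q$, which gives $\cA$ and $\cC$. Finally,
\[
\cB=\frac1{2\pi q^2(p+q)}\int_{x_-}^{x_+}\frac{(px+q)^2\,dx}{\sqrt{(x_+-x)(x-x_-)}}=\frac{\mathcal D}{2q^2(p+q)} .\qedhere
\]
\end{proof}

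For comparison, the Gaussian holdout formula of \cite{LBP} gives, to leading order, an excess error $\frac{p^2q}{(p+q)^2k}+\frac{\cC k}t$. Its minimum is of order $n^{-1/2}$. The two methods thus share the scale $\sqrt n$ of the optimal $k$, as suggested in \cite{LBP}, but neither the prefactor nor the rate.

For the parameters $n=500$, $p=0.3$, $q=0.4$ used in \cite{LCB}, the leading-order formulas give $k_{\mathrm{opt}}\approx10.6$, close to the customary ten folds. They give an excess error of about $0.0026$, against $0.023$ for the best holdout. These are evaluations of asymptotic expressions, not simulations.

\section{Conclusion}

We have computed the excess Frobenius error of $k$-fold CV for Gaussian data and a general regular population spectrum. Averaging over the folds squares the two costs of the holdout and leaves a residual noise $\cC/t$. The optimal number of folds is an explicit multiple of $\sqrt n$. With this choice, CV comes within $O(1/n)$ of the best rotationally invariant estimator that knows the population spectrum.

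Some cases remain open. Our proof uses the invariance of Gaussian data under rotations of the observations, which fails for the other radial laws treated in \cite{LCB}. Spiked populations and $q\ge1$ are not covered. For folds of bounded size we exclude every polynomial rate, but we have not proved that the excess error stays bounded away from zero.

\section{Appendix}

\subsection{Proof of Lemma \ref{l:key}}\label{a:key}

We condition on $\Sigma$ and take $\kappa_0=n^{-\gamma}$, with $\gamma$ small. By (K3), the indices whose classical location has $\kappa\le\kappa_0$ contribute $O_\prec(\sqrt{\kappa_0})$ to $\sum_ad_a^2$. It suffices to prove $\E d_a^2\prec_*n^{-6/5}$ for the other indices.

Given $\lambda$, the eigenvectors have a density proportional to $\exp(-\frac12\sum_a\lambda_a(\Sigma^{-1})_{aa})$ with respect to the Haar measure. Integration by parts along the rotation of the plane $(u_a,u_b)$ gives
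\[
\E[D_{bb}-D_{aa}\mid\lambda]=(\lambda_a-\lambda_b)\,\E[(\Sigma^{-1})_{ab}D_{ab}\mid\lambda].
\]
So (K3) implies $d_a-d_b\prec|\lambda_a-\lambda_b|/(n\sigma_a\sigma_b)$.

Let $x$ be the classical location of $\lambda_a$, and put $\eta=n^{2/5}$, $z=x+i\eta$, $D^\circ=D-f_D(x)$ and $\Theta=\Delta_{D^\circ}(z)$. The last bound gives
\[
\E[\im\Tr D^\circ G\mid\lambda]=d_a\im\Tr G+O_*(\eta/n).
\]
Also $\im T_{D^\circ}(z)=O_*(\eta/n)$, because it vanishes at $\eta=0$. Thus $d_a\prec_*|\E[\Theta\mid\lambda]|+n^{-3/5}$, and it remains to prove $\E|\Theta|^2\prec_*\eta^{-3}$.

For $H\in\{1,D^\circ\}$, put $B=H(1+g\Sigma)^{-1}$ and $L=\Sigma B$. We apply Gaussian integration by parts to $\E[\bar\Theta\Tr(Y^TBGY)]$. Using $SG=1+zG$ and $t-\Tr SG=-z(g+\Delta)$, we get
\[
\E\,\bar\Theta\big(z\Delta_H+z\Delta\Tr LG+\Tr LGSG\big)=-2\,\E\sum_{b,b'}\frac{\lambda_bD^\circ_{bb'}L_{bb'}}{|\lambda_b-z|^2(\lambda_{b'}-\bar z)} .
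\]
By (K3), the terms $b\ne b'$ on the right contribute $O_*(1/\eta)$. Since $D^\circ_{bb}\prec n^{-1/2}/\sigma_b+|\lambda_b-x|/t$, the diagonal terms contribute $O_*(tn^{-1/2}\eta^{-2}+1/\eta)$. Both are $O_*(t\eta^{-3})$.

On the left, $GSG=\partial_z(zG)$, so (K2) and Cauchy's estimate give $\Tr LGSG=O_*(t\eta^{-3/2})$. Also $\Delta\,\Delta_L\prec\eta^{-3/2}$. Dividing by $z$,
\[
\E\,\bar\Theta(\Delta_H+T_L\Delta)\prec_*\eta^{-3/2}(\E|\Theta|^2)^{1/2}+\eta^{-3}.
\]
For $H=1$, differentiating \eqref{MP} shows that $1+T_L=-g/(z\partial_zg)$, which has modulus at least $c\sqrt{\kappa_0}$. So $\E\bar\Theta\Delta$ obeys the same bound. The choice $H=D^\circ$ then gives this bound for $\E|\Theta|^2$ itself, whence $\E|\Theta|^2\prec_*\eta^{-3}$. \qed

\subsection{Proof of Lemma \ref{l:ker}}\label{a:ker}

\emph{Step 1: the train resolvent in the eigenbasis of $S$.} Let $\gamma_1,\dots,\gamma_t$ be standard Gaussian vectors of $\mathbb R^m$, independent of each other and of $(S,\Sigma)$, and let $V=\sum_a\gamma_a\gamma_a^T$. By invariance under rotations of the observations, we may take $Y_\out=\sum_{a\le n}\sqrt{\lambda_a}\,u_a\gamma_a^TV^{-1/2}$. Set $\lambda_a=0$ for $a>n$ and $G_\inn=(S_\inn-z)^{-1}$. For $I\subset\{1,\dots,n\}$, define
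\[
A_I=-\Big(\sum_{a\le t,\,a\notin I}\frac{\gamma_a\gamma_a^T}{\lambda_a-z}\Big)^{-1},\qquad \hat G=S^{-1/2}(1+zG_\inn)S^{-1/2}=\sum_j\frac{w_jw_j^T}{\mu_j-z},
\]
where $w_j=\sqrt{\mu_j}\,S^{-1/2}v_j$. The terms $a>n$ bound the imaginary part of the first sum from below, so $A_I$ has polynomially bounded moments. The Woodbury formula gives
\begin{equation}\label{cav}
A_\emptyset=zV^{-1/2}(1+Y_\out^TG_\inn Y_\out)V^{-1/2},\qquad(\hat G_{ab})_{a,b\in I}=\big((\lambda_a-z)\delta_{ab}-\gamma_a^TA_I\gamma_b\big)_{a,b\in I}^{-1}.
\end{equation}

Let $z=x+i\eta$ with $x$ in the support and $\eta\le t$, and write $\sigma=\sigma(z)$. Suppose that $\theta=(\sigma\sqrt m)^{-1}+(\sigma\eta)^{-1/2}$ is at most a negative power of $n$. We claim that, for $|I|\le2$,
\begin{equation}\label{AI}
|\Tr A_I-\zeta(z)|+\|A_I\|_\HS\prec\theta m\sigma,\qquad\|A_I-A_\emptyset\|_\HS\prec\theta^2m\sigma .
\end{equation}
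By the Hanson-Wright inequality, this implies
\begin{equation}\label{gAg}
\gamma_a^TA_I\gamma_b=\delta_{ab}\zeta(z)+O_\prec(\theta m\sigma)\quad(a,b\in I),\qquad\text{where }|\zeta|\asymp m,\quad\im\zeta\asymp m\sigma .
\end{equation}

The deterministic equivalents for $S_\inn$ and $S$ differ by $O(\sqrt{m/t})\prec m^{-1/2}\le\theta\sigma$. So (K2) gives $1+\Tr\Sigma G_\inn=-t/(zg)+O_\prec(\theta\sigma)$ and $\|G_\inn\|_\HS^2=\eta^{-1}\im\Tr G_\inn\prec\sigma/\eta$. Given $\Sigma$, the test set is independent of $S_\inn$. Hence $A^0=\frac zt(1+Y_\out^TG_\inn Y_\out)$ has entries $\delta_{ll'}\zeta/m+O_\prec(\theta\sigma)$. Since $\|V/t-1\|_\op\prec m^{-1/2}$, we have $\|A_\emptyset-A^0\|_\HS\prec m^{-1/2}\|A^0\|_\HS$. This proves \eqref{AI} for $I=\emptyset$.

To add an index, put $I'=I\cup\{a\}$ and use
\[
A_I-A_{I'}=\frac{A_{I'}\gamma_a\gamma_a^TA_{I'}}{\lambda_a-z-\gamma_a^TA_{I'}\gamma_a}.
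\]
Let $\mathsf d$ be the norm of this rank one matrix. On the event $\mathsf d\le\theta m\sigma$, the matrix $A_{I'}$ obeys the first bound in \eqref{AI}. As $\gamma_a$ is independent of $A_{I'}$, the denominator then has modulus at least $cm\sigma$, and the numerator is $O_\prec((\theta m\sigma)^2)$. So on this event $\mathsf d\prec\theta^2m\sigma$, which is much smaller than $\theta m\sigma$. At $\eta=t$ we have $\|A_{I'}\|_\op\prec1$ and $\mathsf d\prec m/t$, so the event holds there. Continuity in $\eta$ proves \eqref{AI}.

\emph{Step 2: delocalization.} Call $j$ good if $\mu_j$ is in the support and $\sigma(\mu_j)\ge m^{-2/5}$. The edges for $S_\inn$ and $S$ differ by $O(m)$, so by (K1) there are $O_\prec(nm^{-6/5})$ other indices. For good $j$, use $\frac{\mu_j}{\lambda_a}P_{aj}\le\eta\im\hat G_{aa}(\mu_j+i\eta)$, with $\eta=n^{\epsilon'}/\sigma(\mu_j)$ and $\epsilon'$ arbitrarily small. Then \eqref{cav} and \eqref{gAg} give
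\begin{equation}\label{deloc}
P_{aj}\prec\frac m{|\lambda_a-\mu_j-\zeta|^2}\le\frac{Cm}{\sigma(\mu_j)^2\big((\lambda_a-\mu_j)^2+m^2\big)} .
\end{equation}
For all $a$ and $j$, both $u_a^TS_\out u_a$ and $v_j^TS_\out v_j$ are $O_\prec(m)$. With \eqref{eig} this gives
\begin{equation}\label{crude}
P_{aj}(\lambda_a-\mu_j)^2\prec m^2,\qquad\sum_aP_{aj}(\lambda_a-\mu_j)^2\prec mt,\qquad\sum_jP_{aj}(\lambda_a-\mu_j)^2\prec mt .
\end{equation}

Let $\mathbf t_j$ be the vector with entries $P_{aj}(\lambda_a-\mu_j)/m$, so that row $i$ of $X$ is $X_{i\cdot}=\E[\sum_jP_{ij}\mathbf t_j\mid S]$. Both $|\mathbf t_j|^2$ and $\sum_aP_{aj}^2$ are $O_\prec(m^{-1}\sigma(\mu_j)^{-2})$ for good $j$, and $O_\prec(1)$ otherwise. By (K1), $\sum_{j\text{ good}}\sigma(\mu_j)^{-2}\prec n$. Since $P$ is doubly stochastic, Jensen's inequality $|X_{i\cdot}|^2\le\E[\sum_jP_{ij}|\mathbf t_j|^2\mid S]$ proves the first claim of the lemma.

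Now sum the same inequality over the rows with $\kappa(\lambda_i)\le2\kappa_0$. The indices $j$ with $\kappa(\mu_j)\le4\kappa_0$ contribute $O_\prec\big(\frac nm(\sqrt{\kappa_0}+m^{-1/5})\big)$. For each other $j$, the total weight $\sum_iP_{ij}$ of these rows is $O_*(m/t)$ by \eqref{crude}. So these rows contribute $O_\prec(nm^{-1-\delta/2})$. Since $X-\chi K_0=(1-\chi)X+\chi(X-K_0)$, it remains to prove
\begin{equation}\label{goal}
\sum_{i:\chi(\lambda_i)>0}\sum_a\big(X_{ia}-K_0(\lambda_i,\lambda_a)\big)^2\prec_*nm^{-5/4}.
\end{equation}

\emph{Step 3: averages of overlaps.} Let $z=x+i\sqrt m$, with $x$ in the support and $\kappa(x)\ge\kappa_0/2$. Then $\theta\prec_*m^{-1/4}$.

We first show that $\Tr A_\emptyset^2\prec_*m^{5/4}$. By Step 1, $\Tr A_\emptyset^2-\Tr(A^0)^2\prec_*m$, and the diagonal entries of $A^0$ contribute $O_\prec(m)$. For the other entries, let $l,l'$ run over the test set. Concentration, first in the $y_{l'}$ and then in $y_l$, gives
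\[
\sum_{l'\ne l}(y_l^TG_\inn y_{l'})^2=(m-1)\Tr\big((\Sigma G_\inn)^2\big)+O_\prec(m^{1/4}).
\]
By (K3) and (K1) for $S_\inn$, $\Tr((\Sigma G_\inn)^2)=\sum_jf(\mu_j)^2(\mu_j-z)^{-2}+O_*(1/m)=O_*(1/m)$. Summing over $l$ proves the bound.

Put $r_a=(\lambda_a-x-\zeta(x))^{-1}$, so that $\sum_a|r_a|^2\prec_*1/m$. By \eqref{cav} and \eqref{gAg}, $\hat G_{aa}\prec|r_a|$ and
\[
\hat G_{ab}=r_ar_b\,\gamma_a^TA_{\{a,b\}}\gamma_b\,\big(1+O_*(m^{-1/4})\big)\qquad(a\ne b).
\]
We write $(\im\hat G_{ab})^2=\frac12(|\hat G_{ab}|^2-\re\hat G_{ab}^2)$ and integrate over $\gamma_a,\gamma_b$. With \eqref{AI} and the bound on $\Tr A_\emptyset^2$, this gives
\[
\E[(\im\hat G_{ab})^2\mid S]=|r_a|^2|r_b|^2\big(\Upsilon+O_*(m^{5/4})\big),\qquad\Upsilon=\tfrac12\E[\|A_\emptyset\|_\HS^2\mid S].
\]
The number $\Upsilon\ge0$ does not depend on $a,b$. Let $c'$ be any real $S$-measurable vector with $\sum_ac'_a|r_a|^2=0$. Then $\Upsilon$ contributes a nonpositive amount to the next sum, and the Cauchy-Schwarz inequality gives
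\[
\E\Big[\sum_{a,b}c'_ac'_b(\im\hat G_{ab})^2\;\Big|\;S\Big]\prec_*m^{1/4}\sum_a(c'_a)^2|r_a|^2 .
\]
On the other hand, with $C'=\sum_ac'_au_au_a^T$, the sum on the left equals
\[
\sum_{j,j'}\frac{m\,(w_j^TC'w_{j'})^2}{|\mu_j-z|^2|\mu_{j'}-z|^2}\ \ge\ \frac1{4m}\sum_{|\mu_j-x|\le\sqrt m}(w_j^TC'w_j)^2 .
\]
Let $\bar P_a(x)=\lambda_a|r_a|^2/\sum_b\lambda_b|r_b|^2$. For an arbitrary $S$-measurable $c$, take $c'_a=\lambda_a(c_a-\sum_bc_b\bar P_b)$. We obtain, simultaneously for all $c$,
\begin{equation}\label{que}
\E\Big[\sum_{|\mu_j-x|\le\sqrt m}\Big(\sum_ac_a\big(P_{aj}-\bar P_a(x)\big)\Big)^2\;\Big|\;S\Big]\prec_*m^{1/4}\sum_ac_a^2\bar P_a(x).
\end{equation}
The normalization is $\sum_b\lambda_b|r_b|^2=\im(z'\Tr G(z'))/\im z'$ with $z'=x+\zeta(x)$. So (K1) gives
\begin{equation}\label{Pbar}
\bar P_a(x)=\frac{\lambda_a}x\,\frac{|\zeta(x)|^2}m\,|r_a|^2\big(1+O_*(1/m)\big).
\end{equation}

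\emph{Step 4: proof of \eqref{goal}.} Fix $i$ with $\chi(\lambda_i)>0$, and write $\zeta=\zeta(\lambda_i)$ and $\Lambda=m^{5/4}$. Call $j$ near if $|\mu_j-\lambda_i|\le\Lambda$, and far otherwise. By \eqref{deloc} and \eqref{crude}, $\sum_{j\text{ far}}P_{ij}\prec_*m^{-1/4}$. By the Cauchy-Schwarz inequality, discarding the far indices costs $O_*(m^{-1/4})\sum_j|\mathbf t_j|^2=O_*(nm^{-5/4})$ in \eqref{goal}.

Cover the near indices by disjoint intervals of length $\sqrt m$. In the interval centered at $x$, replacing $\lambda_a-\mu_j$ by $\lambda_a-x$ changes $\mathbf t_j$ by $O_*(1/m)$ in norm. For an $S$-measurable unit vector $\xi$, apply \eqref{que} with $c_a=\xi_a(\lambda_a-x)/m$. Its right side is $O_*(m^{-3/4})$. The interval contains $O_\prec(\sqrt m)$ indices, so
\[
\E\Big[\sum_{j\text{ in the interval}}\Big|\sum_ac_a\big(P_{aj}-\bar P_a(x)\big)\Big|\;\Big|\;S\Big]\prec_*\sqrt m\;m^{-5/8}.
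\]
We multiply by the bound $P_{ij}\prec_*m/((\lambda_i-x)^2+m^2)$, sum over the intervals, and optimize over $\xi$. This shows that $\mathbf t_j$ can be replaced by $(\bar P_a(x)(\lambda_a-x)/m)_a$, with an error $O_*(m^{-5/8})$ in the norm of row $i$. By \eqref{Pbar}, this vector is within $O_*(1/m)$ of $\mathbf h(\mu_j)$, where
\[
\mathbf h_a(y)=\frac{|\zeta|^2}{m^2}\,\frac{\lambda_a-y}{|\lambda_a-y-\zeta|^2}=-\frac1{\sigma(\lambda_i)}\im\frac1{g(\lambda_i)(\lambda_a-\zeta-y)} .
\]

For $|\lambda_a-\lambda_i|>2\Lambda$ and near $j$, both $\mathbf h_a(\mu_j)$ and $K_0(\lambda_i,\lambda_a)$ are $O_*(1/|\lambda_a-\lambda_i|)$. These entries contribute $O_*(1/\Lambda)$ to the squared norm of the row.

For the remaining $O_\prec(\Lambda)$ entries, we restore the far indices at a cost $O_*(1/\Lambda)$ per entry. We then apply \eqref{cav} and \eqref{gAg} at $z=\lambda_a-\bar\zeta$, where $\theta\prec_*m^{-1/2}$. Since $(G_\inn)_{ii}=(\lambda_i\hat G_{ii}-1)/z$,
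\[
\sum_j\frac{P_{ij}}{\lambda_a-\zeta-\mu_j}=-\overline{(G_\inn)_{ii}(z)}=\frac1{\lambda_a-\lambda_i-2i\im\zeta}+O_*(m^{-3/2}).
\]
Thus $\sum_jP_{ij}\mathbf h_a(\mu_j)=K_0(\lambda_i,\lambda_a)+O_*(m^{-3/2})$, and these entries also contribute $O_*(1/\Lambda)$. This proves \eqref{goal}, and the lemma follows for $\delta$ small enough. \qed

\end{document}
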